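# Wasserstein Distributionally Robust Regression without a Function Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distributionally robust optimization (WDRO) is known to act as a gradient penalty, yet the usual rates for WDRO regression come from a restricted function class and treat the radius as a source of error. We ask whether the radius can regularize by itself. We study median regression over a 2-Wasserstein ball, minimizing over all continuous functions. For a Lipschitz regression function on $[0,1]^d$ and a radius computed from the data, every minimizer attains the minimax supremum-norm rate $(\log n/n)^{1/(d+2)}$ when $d\le3$, and attains it up to logarithms when $d=4$. When $d\ge5$, the best rate over all radii is $n^{-2/(3d)}$ up to logarithms, which is not minimax. For $d\ge3$, the effective penalty at radius $\delta$ is $(\delta^2-\delta_*^2)^{1/2}$, where $\delta_*$ is half the Wasserstein distance between two halves of the design. A fixed relative error in the radius, in either direction, therefore changes the exponent of the rate.

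**Keywords:** distributionally robust optimization, nonparametric regression, minimax rate, random matching.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the model
$$Y=f_0(X)+\varepsilon,\tag{1}$$
where $X\in\mathcal X=[0,1]^d$ and $\varepsilon$ has median zero. Writing $\mathbb P_n$ for the empirical distribution, a WDRO estimator of $f_0$ solves
$$\min_{f\in\mathcal F}\Big\{\mathcal R_n(f;\delta):=\sup_{\mathbb Q:\,W_2(\mathbb Q,\mathbb P_n)\le\delta}\mathbb E_{\mathbb Q}|Y-f(X)|\Big\}.\tag{2}$$
Here $W_2$ is the quadratic Wasserstein distance on $\mathcal X\times\mathbb R$ with the Euclidean norm.

Liu, Jiao, Wang and Huang [15] analyze problems of this type when $\mathcal F$ consists of norm-constrained neural networks. They show that the worst-case risk of a fixed smooth function is approximately its ordinary risk plus $\delta$ times a gradient norm. Their rates gain nothing from this penalty. The size of the network controls the stochastic error, and $\delta$ is chosen so small that its effect is negligible.

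This suggests a question: **can the radius replace the function class?** The gradient expansion gives no answer. When $d\ge2$, any data can be interpolated with arbitrarily small $\int|\nabla f|^2$, so the corresponding penalized problem is degenerate. We therefore study (2) itself with $\mathcal F=C(\mathcal X)$, which is its limit as the networks grow without restriction. We obtain four results.

1. With a suitable radius, every minimizer is minimax optimal in the supremum norm over Lipschitz functions when $d\le3$. For $d=4$ this holds up to a logarithmic factor. The error needs no moments.
2. For $d\ge5$ the optimal exponent of the estimator is $2/(3d)$. The lower bound holds even if an oracle chooses the radius.
3. For $d\ge3$ there is an observable critical radius $\delta_*\asymp n^{-1/d}$. Beyond a narrow window above it, the worst-case error has exact order $(\delta^2-\delta_*^2)^{1/4}$. At any fixed fraction below it, no polynomial rate is possible.
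4. The main tool is an approximate elliptic equation for every minimizer. We derive it by producing the same change in the sampling law in two ways, once by moving covariates and once by changing signs of errors.

### 1.1. Related works

Expansions of the worst-case risk as a gradient penalty appear in [3, 9, 15]. Exact regularized forms are known for linear models [5, 22]. Blanchet, Kang and Murthy [5] choose the radius from the transport cost needed to make the true parameter optimal. Our $\delta_*$ is a nonparametric analogue of that quantity.

Unrestricted robust training has mainly been studied for classification. Its dual is a transport problem between the classes [4, 20], and Lemma 2.1 adapts that idea. It acts as a perimeter penalty [6], and Morris, Murray and Stinson [16] bound the geometric error of its population and empirical solutions. For regression, Peng and Yang determine minimax adversarial risks [18] and show that overfitting is incompatible with robustness at scale $n^{-1/d}$ [19]. Those results concern the risk under attack. Ours concern how well an unrestricted robust fit recovers $f_0$.

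The exponents in Corollary 3.2 agree with the upper bounds of Green, Balakrishnan and Tibshirani [14] for graph Laplacian smoothing. That estimator is linear, and their bounds are for the in-sample $L^2$ error over Sobolev balls. They leave the corresponding lower bound for $d\ge5$ open.

The approximation of random matching by a Poisson equation was proposed in [7] and developed in [1, 11]. González-Sanz, Mordant and Sheng [13] prove fast rates for empirical transport potentials and a limit theorem for $d\le3$. In our problem both marginals are atomic and depend on the solution, and we need uniform bounds. We use a different linearization, related in spirit to shear invariance in random variational problems [2].

**Notation.** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. For $s\in\mathbb R^n$, let $\mathbb P_n[sg]=n^{-1}\sum_is_ig(Z_i)$. Positive constants $c,C$ may change from line to line. They depend only on $d$, the laws of $X$ and $\varepsilon$, and the exponent $\kappa$ below. All statements are uniform in $f_0$, which may depend on $n$.

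Section 2 reduces the estimator to a matching problem. Section 3 states the results and Section 4 discusses their scope. The appendices contain the proofs.

## 2. Distributionally robust median regression

Let $\widehat f_\delta$ denote any minimizer of (2) over $C(\mathcal X)$. For $\lambda>0$ and $z=(x,y)$, put
$$\Phi_\lambda(z;f)=\sup_{x'\in\mathcal X}\Big\{|y-f(x')|-\frac{|x'-x|^2}{2\lambda}\Big\},\qquad V(\lambda)=\min_{f\in C(\mathcal X)}\mathbb P_n\Phi_\lambda(\cdot\,;f).$$
A function attaining $V(\lambda)$ is called a *$\lambda$-fit*.

A *matching* is a nonnegative $n\times n$ matrix $\pi$ with zero diagonal whose row sums $a_i^+=\sum_j\pi_{ij}$ and column sums $a_i^-=\sum_j\pi_{ji}$ satisfy $a_i^++a_i^-\le1$. A pair with $\pi_{ij}>0$ is an *edge*, with upper end $i$ and lower end $j$. Set
$$s_i=a_i^+-a_i^-,\qquad \mathcal C(\pi)=\frac1{2n}\sum_{i,j}\pi_{ij}|X_i-X_j|^2.$$
Thus $\mathcal C(\pi)$ is the cost of moving the two ends of every edge to their midpoint.

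**Lemma 2.1.** *For every $\lambda>0$, a $\lambda$-fit exists and*
$$V(\lambda)=\max_\pi\big\{\mathbb P_n[sY]-\mathcal C(\pi)/(2\lambda)\big\}.\tag{3}$$
*The cost of an optimal matching is nondecreasing in $\lambda$. For every $\delta>0$ there is exactly one $\widehat\lambda=\widehat\lambda(\delta)>0$ such that*
$$\delta^2=\widehat\lambda^2+\mathcal C(\pi)\tag{4}$$
*for some $\pi$ optimal at $\widehat\lambda$. The minimizers $\widehat f_\delta$ are precisely the $\widehat\lambda$-fits.*

So one linear program gives both a $\lambda$-fit and a radius at which it solves (2).

**Remark 2.2.** The proof also shows that every minimizing sequence of $\mathcal R_n(\cdot\,;\delta)$ approaches the set of minimizers uniformly. Neural networks are dense in $C(\mathcal X)$, and $\mathcal R_n$ is 1-Lipschitz in the supremum norm. Our results therefore describe network solutions of (2) as the width and the norm bound tend to infinity at fixed $n$.

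## 3. Main results

**Assumption 1.**

(i) $X$ has a positive density $p\in C^2(\mathcal X)$.

(ii) $\varepsilon$ is independent of $X$, and its distribution function satisfies $F(0)=1/2$. It has a bounded density that is bounded away from zero near $0$.

(iii) $f_0$ is $L$-Lipschitz, with $0\le L\le1$.

### 3.1. Error bounds in the supremum norm

Fix a small $\kappa>0$, and define
$$\Lambda_n=[n^{\kappa-2/d},\,n^{-\kappa}],\qquad v_n(\lambda)=\Big(\frac{\log n}{n\lambda^{d/2}}\Big)^{1/2}+\frac{\log^6n}{\lambda n^{2/d}}.$$

**Theorem 3.1.** *Suppose Assumption 1 holds and $n\ge C$. With probability at least $1-1/n$, for all $\lambda\in\Lambda_n$, every $\lambda$-fit satisfies*
$$\|f-f_0\|_\infty\le C\big\{L\sqrt\lambda+v_n(\lambda)\big\}.$$

The term $L\sqrt\lambda$ and the first term of $v_n$ are the bias and stochastic error of a kernel smoother with bandwidth $\sqrt\lambda$. The second term of $v_n$ accounts for oscillation of the fit between neighboring observations. For $L=1$ the bound is balanced at
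$$\lambda_n=\begin{cases}(\log n/n)^{2/(d+2)},&d\le3,\\ n^{-4/(3d)}\log^4n,&d\ge4,\end{cases}$$
where $v_n(\lambda_n)\asymp\sqrt{\lambda_n}$. Together with Lemma 2.1, this gives the following.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, let $\pi$ solve (3) at $\lambda_n$ and take $\delta^2=\lambda_n^2+\mathcal C(\pi)$. With probability at least $1-1/n$, every minimizer satisfies*
$$\|\widehat f_\delta-f_0\|_\infty\le C\begin{cases}(\log n/n)^{1/(d+2)},&d\le3,\\ n^{-2/(3d)}\log^2n,&d\ge4.\end{cases}$$

For Gaussian errors, the minimax rate over Lipschitz functions is $(\log n/n)^{1/(d+2)}$ [21]. The corollary attains it for $d\le3$, and up to logarithms for $d=4$.

### 3.2. Dependence on the radius

Let $k=\lfloor n/2\rfloor$. Define the *critical radius* by
$$\delta_*^2=\frac1{2n}\min_{\varpi}\sum_{i=1}^k|X_i-X_{k+\varpi(i)}|^2,$$
where $\varpi$ ranges over permutations of $\{1,\dots,k\}$. For even $n$, $\delta_*$ is half the $W_2$ distance between the two halves of the design. It does not involve the responses.

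**Theorem 3.3.** *Suppose Assumption 1 holds and $d\ge3$. There is a constant $C_0$ such that, with probability tending to one, the following hold for all $0<\delta\le n^{-\kappa}$ and all minimizers.*

*(i) If $\delta^2=\delta_*^2+\rho^2$ with $\rho\ge C_0\lambda_n$, then $c\rho\le\widehat\lambda(\delta)\le C\rho$ and*
$$\|\widehat f_\delta-f_0\|_\infty\le C\sqrt\rho.$$

*(ii) If $\delta\le(1-\kappa)\delta_*$, then $\|\widehat f_\delta-f_0\|_\infty\ge n^{-\kappa}$.*

To keep the estimator from fitting the noise, the adversary must bring observations above $f_0$ together with observations below it. This uses $\delta_*^2$ of its budget, and only the remainder acts as a penalty. Since $\kappa$ is arbitrary, part (ii) excludes every polynomial rate.

### 3.3. Lower bounds

**Theorem 3.4.** *Suppose Assumption 1(i) and (ii) hold, and let $C_0$ be large enough.*

*(i) Let $d\ge3$, and let $\rho\in[C_0\lambda_n,n^{-\kappa}]$ be deterministic. There is a 1-Lipschitz $f_0$ such that, with probability tending to one, every minimizer at $\delta^2=\delta_*^2+\rho^2$ satisfies $\|\widehat f_\delta-f_0\|_\infty\ge c\sqrt\rho$.*

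*(ii) Let $d\ge4$. There is a 1-Lipschitz $f_0$ such that, with probability tending to one, every minimizer at every radius $\delta>0$ satisfies*
$$\|\widehat f_\delta-f_0\|_\infty\ge c\,n^{-2/(3d)}(\log n)^{-4}.$$

The estimator can thus reach the minimax exponent if and only if $d\le4$. For $d=3$, the worst-case errors are as follows.

| Radius | Supremum-norm error |
|---|---|
| $0.99\,\delta_*$ | larger than every negative power of $n$ |
| $(\delta_*^2+C_0^2\lambda_n^2)^{1/2}$ | of order $(\log n/n)^{1/5}$, which is minimax |
| $1.01\,\delta_*$ | of order $n^{-1/6}$ |

The middle radius exceeds $\delta_*$ by a relative amount of $n^{-2/15}$, up to logarithms.

## 4. Discussion

In low dimensions, a Wasserstein ball supplies all the regularization that Lipschitz regression needs. For $d\ge3$ its strength is not the one suggested by the expansion at a fixed function, because most of the optimal budget is spent on the noise. The radii permitted in Corollaries 4.2 and 4.4 of [15] are $o(n^{-1/3})$, and so lie below the critical scale in these dimensions.

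Our setting differs from the main one in [15], where the ground norm is $\ell_\infty$ and the check loss is paired with $W_1$. We use the absolute loss to obtain a matching problem and the quadratic Euclidean cost to linearize it. Other losses, norms and Wasserstein orders are not covered. The lower bounds are proved only in the supremum norm, and the logarithmic factors for $d\ge4$ are not sharp.

## Appendix A. Auxiliary lemmas

Throughout, $n$ is large. We may decrease $\kappa$, since this strengthens every statement. An event holds *with high probability* if it fails with probability at most $n^{-A}$, where $A$ can be made arbitrarily large by enlarging constants. We intersect polynomially many such events without further comment.

For $B\subset\mathcal X$, put $\nu_B=\{\log n/(n|B|)\}^{1/2}$. If $g$ is deterministic, $|g|\le1_B$ and $\nu_B\le1$, then with high probability
$$\sup_{u\le\infty}\Big|\mathbb P_n[g(X)1\{\varepsilon\le u\}]-F(u)\int gp\Big|\le C|B|\nu_B.\tag{5}$$
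This follows by applying Bernstein's inequality to the positive and negative parts of $g$ at the quantiles $F^{-1}(j/n)$, and using monotonicity in $u$.

Partition $\mathcal X$ into cubic *cells* of side $\ell$, where $1/\ell=\lfloor(n/\log^4n)^{1/d}\rfloor$. Every cell $Q$ has $\nu_Q\le\zeta:=(\log n)^{-3/2}$. Using the first term of $v_n$ for $d\le3$ and the second for $d\ge4$, we have
$$\ell^2\log^4n\le C\lambda v_n(\lambda),\qquad\lambda\in\Lambda_n.\tag{6}$$

Let $\Gamma$ be the group generated by the reflections in the faces of $\mathcal X$. Functions on $\mathcal X$ are extended to $\Gamma$-invariant functions on $\mathbb R^d$. The folding map $\mathbb R^d\to\mathcal X$ is 1-Lipschitz, so this preserves Lipschitz constants. Fix a smooth radial probability density $\eta$ supported in the unit ball, and let $\eta_r=r^{-d}\eta(\cdot/r)$.

For continuous $f$, define
$$f^+(x)=\sup_{x'\in\mathcal X}\Big\{f(x')-\frac{|x'-x|^2}{2\lambda}\Big\},\qquad f^-(x)=\inf_{x'\in\mathcal X}\Big\{f(x')+\frac{|x'-x|^2}{2\lambda}\Big\},$$
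and put $m=(f^++f^-)/2$, $w=(f^+-f^-)/2$ and $e=m-f_0$. Then $f^-\le f\le f^+$, and
$$\Phi_\lambda(z;f)=\max\{y-f^-(x),\,f^+(x)-y\}=|y-m(x)|+w(x),\tag{7}$$
$$f^-(x)-f^+(x')\le\frac{|x-x'|^2}{4\lambda},\qquad\|f^\pm-f_0\|_\infty\le\bar b:=\|f-f_0\|_\infty+L^2\lambda.\tag{8}$$
The first inequality in (8) follows by testing at the midpoint of $x$ and $x'$.

In the next lemmas, $f$ is any $\lambda$-fit and $\pi$ is any optimal matching at $\lambda$. Their proofs are in Appendix D.

**Lemma A.1.** *(i) On every edge, $\varepsilon_i\ge e(X_i)$, $\varepsilon_j\le e(X_j)$, and $f^-(X_i)-f^+(X_j)=|X_i-X_j|^2/(4\lambda)$.*

*(ii) If $\varepsilon_i\ne e(X_i)$ or $w(X_i)>0$, then $a_i^++a_i^-=1$.*

*(iii) Edges have length at most $C(\lambda\bar b)^{1/2}$. The functions $f^\pm$, $e$ and $w$ are $C(\bar b/\lambda)^{1/2}$-Lipschitz.*

Write $\sigma_i=\operatorname{sign}\varepsilon_i$. The lemma gives $s_i=\sigma_i$ whenever $|\varepsilon_i|>\|e\|_\infty$. Hence, for $g$ as in (5),
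$$\|e\|_\infty\le2b\quad\Longrightarrow\quad|\mathbb P_n[sg]|\le C|B|(b+\nu_B).\tag{9}$$

**Lemma A.2.** *If (5) holds for the indicators of all cells and $\lambda\in\Lambda_n$, then $\|f-f_0\|_\infty\le C\zeta$.*

Let $r\le1$, and let $B$ be the intersection of $\mathcal X$ with a closed ball of radius at least $r$ centered in $\mathcal X$. An *$(r,B)$-test function* is a smooth $\Gamma$-invariant $\phi$ that vanishes on $\mathcal X\setminus B$ and satisfies $\|\nabla^j\phi\|_\infty\le Cr^{2-j}$ for $j=1,2,3$.

**Lemma A.3 (approximate equation).** *Fix an $(r,B)$-test function $\phi$. With high probability, whenever $\lambda\in\Lambda_n$ and*
$$\max\{\|f-f_0\|_\infty,\ L^2\lambda,\ v_n(\lambda)\}\le b\le\min\{1,\ r^2/\lambda\},$$
*we have*
$$\Big|\frac{\mathbb P_n[s\phi]}\lambda+\int_{\mathcal X}m\operatorname{div}(p\nabla\phi)\Big|\le C|B|\Big\{\frac r{\sqrt\lambda}\big(\sqrt{b\nu_B}+b^{3/2}\big)+b\Big(b+\zeta+\frac{\sqrt{\lambda b}}r\Big)\Big\}.$$

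This estimate is useful at scales above $\sqrt{\lambda b}$. The next lemma handles the remaining scales.

**Lemma A.4 (flatness).** *Consider any sequence of samples with $n\to\infty$ satisfying the hypotheses of Lemma A.2, and fits with $b:=\|f-f_0\|_\infty\ge L\sqrt\lambda+v_n(\lambda)$. Then $\|w\|_\infty=o(b)$ and, for every fixed $K$,*
$$\sup\big\{|e(x)-e(x')|:\ |x-x'|\le K\sqrt{\lambda b}\big\}=o(b).$$

**Lemma A.5.** *Let $d\ge3$ and $\chi_n(\lambda)=\lambda^2+\lambda v_n(\lambda)^2$. With probability tending to one, $|\mathcal C(\pi)-\delta_*^2|\le C\chi_n(\lambda)$ for all $\lambda\in\Lambda_n$.*

**Lemma A.6.** *With probability tending to one, $\delta_*\ge cn^{-1/d}$ and, for all $\lambda>0$,*
$$\|f-f_0\|_\infty+\lambda\ge c\min\{1,\ n^{-2/d}/\lambda\}.$$

We use two further published results.

- *The Jörgens–Calabi–Pogorelov theorem* [8]. If $\Psi:\mathbb R^d\to\mathbb R$ is convex and $|\partial\Psi(A)|=|A|$ for every Borel set $A$, then $\Psi$ is a quadratic polynomial.
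- *The matching bound.* For $d\ge3$, $\mathbb E\delta_*^2\le Cn^{-2/d}$. For uniform design this is contained in [12, Theorem 1.1]. It extends to our design because the Knothe–Rosenblatt map from the uniform law to $p$ is Lipschitz.

## Appendix B. Proof of Lemma 2.1

The numbers $q_i=\Phi_\lambda(Z_i;f)$ are nonnegative. By (7) and (8), they satisfy
$$q_i+q_j\ge Y_i-Y_j-|X_i-X_j|^2/(4\lambda).\tag{10}$$
Conversely, let $q\ge0$ satisfy (10). Since $|x-X_i|^2+|x-X_j|^2\ge|X_i-X_j|^2/2$,
$$\max_i\Big\{Y_i-q_i-\frac{|x-X_i|^2}{2\lambda}\Big\}\le\min_j\Big\{Y_j+q_j+\frac{|x-X_j|^2}{2\lambda}\Big\}.\tag{11}$$
A continuous $f$ lies between these envelopes if and only if $\Phi_\lambda(Z_i;f)\le q_i$ for all $i$. Thus $nV(\lambda)$ is the minimum of $\sum q_i$ over $q\ge0$ satisfying (10). Linear programming duality gives (3).

As a function of $\gamma=1/(2\lambda)$, $V$ is convex. Its subdifferential is $\{-\mathcal C(\pi):\pi\text{ optimal}\}$, which proves the monotonicity.

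Strong duality ([10]; see also [15, Lemma 2.2]) states that
$$\mathcal R_n(f;\delta)=\inf_{\gamma\ge0}\Big\{\gamma\delta^2+\mathbb P_n\sup_{z'}\big(|y'-f(x')|-\gamma|z'-Z|^2\big)\Big\}.$$
After maximizing over $y'$, the braces equal $\gamma\delta^2+1/(4\gamma)+\mathbb P_n\Phi_\lambda(\cdot\,;f)$, and the infimum is attained. Minimizing over $f$ gives $\gamma\delta^2+1/(4\gamma)+V$. This function is strictly convex and tends to infinity at $0$ and $\infty$. Its first-order condition is (4), which proves the lemma.

Along a minimizing sequence of $\mathcal R_n$, the optimal multipliers converge to $\widehat\lambda$, and the bounded vectors $q$ accumulate only at solutions of the linear program. Along any convergent subsequence, the envelopes (11) converge uniformly. Clipping to the limiting envelopes proves Remark 2.2. ∎

## Appendix C. Proof of theorems

### Proof of Theorem 3.1

Let $\phi_1$ be the radial solution of $-\Delta\phi_1=\eta_{1/2}-\eta_1$ that vanishes outside the unit ball. It is smooth. It is also nonnegative, because $\eta_{1/2}-\eta_1$ has nonnegative integral over every centered ball. For cell centers $x$ and dyadic $r\in[\ell,1/4]$, put
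$$\phi_{x,r}(y)=r^2\sum_{g\in\Gamma}\phi_1\big((gy-x)/r\big).$$
This is a test function with $B=\mathcal X\cap\overline B(x,r)$. It satisfies $0\le\phi_{x,r}\le Cr^2$ and $\int_{\mathcal X}\phi_{x,r}\asymp r^{d+2}$.

Work on the event where Lemma A.3 holds for these functions, and (5) holds for them, suitably normalized, and for all cells. Its probability is at least $1-1/n$. If the theorem fails on this event, there is a sequence of samples and fits with $n\to\infty$ and
$$L\sqrt\lambda+v_n(\lambda)=o(b),\qquad b:=\|f-f_0\|_\infty.$$
Lemma A.2 gives $b\le C\zeta$. Put $h=\sqrt{\lambda b}$, so that $\ell=o(h)$ and $h=o(\sqrt\lambda)$.

*Step 1: a mean value identity.* Write $e_r=e*\eta_r$ and $t_r=r^2\nu_B/\lambda$. Let $h\le r\le\sqrt\lambda$. On $B$ we have $|m-f_0(x)|\le3b$. Also $\operatorname{div}(p\nabla\phi_{x,r})=p(x)\Delta\phi_{x,r}+O(r)$, and its integral is zero. Therefore
$$\int_{\mathcal X}m\operatorname{div}(p\nabla\phi_{x,r})=-p(x)r^d\big\{e_{r/2}(x)-e_r(x)+O(br+Lr)\big\}.$$
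Lemma A.3 yields
$$e_{r/2}(x)-e_r(x)=\frac{\mathbb P_n[s\phi_{x,r}]}{p(x)\lambda r^d}+O(E_r),\tag{12}$$
where
$$E_r=\sqrt{bt_r}+rb^{3/2}/\sqrt\lambda+b(\zeta+r+h/r)+Lr.$$

For $d\le3$, $t_r$ grows geometrically in the dyadic scale and is at most $Cv_n(\lambda)=o(b)$. For $d\ge4$, (6) gives $t_r\le C\ell^2/\lambda\le Cb/\log^4n$. There are $O(\log n)$ scales, and $\zeta\log n\to0$. Hence, for each fixed $K\ge1$,
$$\sum_{Kh\le r\le\sqrt\lambda}(E_r+t_r)\le Cb/K+o(b),\tag{13}$$
where the sum is over dyadic $r$.

*Step 2: regularity at scale $\sqrt\lambda$.* By (9), the first term on the right of (12) is $O(br^2/\lambda+t_r)$. Sum (12) from scale $Kh$ to a dyadic $R\le\sqrt\lambda$, and use Lemma A.4 at the smallest scale. This gives
$$|e(x)-e_R(x)|\le Cb(R^2/\lambda+1/K)+o(b).$$
The bound extends from cell centers to all $x$, since $e$ and $e_R$ are $Cb/h$-Lipschitz. We can therefore fix $R\asymp\sqrt\lambda$ with $\|e-e_R\|_\infty\le b/8$.

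*Step 3: a maximum principle.* Since $|m-f|\le w$, Lemma A.4 gives $\|e\|_\infty=(1+o(1))b$. By symmetry, suppose that a cell center $x$ has $e(x)\ge\|e\|_\infty-o(b)$. The function $e_R$ is $Cb/R$-Lipschitz. So $e\ge b/2$ on a ball around $x$ of dyadic radius $R'\in[c\sqrt\lambda,\sqrt\lambda]$, with $c$ independent of $K$.

On that ball $s_i\le1-2\cdot1\{\varepsilon_i<b/2\}$. By (5), for $r\le R'$,
$$\mathbb P_n[s\phi_{x,r}]\le r^{d+2}(-cb+C\nu_B).$$
Summing (12) again and using (13), we get
$$e(x)-e_{R'}(x)\le-cb+Cb/K+o(b).$$
The left side is at least $-o(b)$. This is a contradiction for large $K$. ∎

### Proof of Theorem 3.3

We have $\chi_n(\lambda)\le C\lambda^2$ for $\lambda\ge\lambda_n$, and $\widehat\lambda\le\delta\le n^{-\kappa}$.

(i) By (4), $\rho^2=\widehat\lambda^2+\mathcal C(\pi)-\delta_*^2$. If $\widehat\lambda\le\lambda_n$, monotonicity and Lemma A.5 at $\lambda_n$ give $\rho^2\le C\lambda_n^2$. A large $C_0$ excludes this. Thus $\widehat\lambda>\lambda_n$, and
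$$-C\lambda_n^2\le\mathcal C(\pi)-\delta_*^2\le C\widehat\lambda^2,$$
where the lower bound again uses monotonicity. Hence $\widehat\lambda\asymp\rho$, with constants unaffected by enlarging $C_0$. Theorem 3.1 gives the error bound.

(ii) Apply Lemma A.5, with $\kappa/2$ in place of $\kappa$, at $\lambda'=n^{\kappa/2-2/d}$. Since $d\ge3$, we have $\chi_n(\lambda')=o(n^{-2/d})=o(\delta_*^2)$. If $\widehat\lambda\ge\lambda'$, then $\delta^2\ge\mathcal C(\pi)\ge(1-o(1))\delta_*^2$, contrary to the hypothesis. So $\widehat\lambda<\lambda'$, and Lemma A.6 bounds the error below by $cn^{-\kappa/2}-\lambda'\ge n^{-\kappa}$. ∎

### Proof of Theorem 3.4

We use the preceding results with $\kappa/2$ in place of $\kappa$. Let $C_1\sqrt{\lambda_n}\le r\le n^{-\kappa/2}$ with $\sin(1/r)=0$, and take $f_0(x)=r\cos(x_1/r)$. We claim that, for large $C_1$, with high probability every $\lambda$-fit with $\lambda\ge r^2$ has error at least $cr$. Fix a small $\theta\in(0,1)$.

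First suppose that $r^2\le\lambda\le\theta r$ and $\|f-f_0\|_\infty\le b:=\theta r$. The function $\phi=rf_0$ is an $(r,\mathcal X)$-test function. If $C_1$ is large in terms of $\theta$, then $v_n(\lambda)\le b$. Lemma A.3 then applies, and its right side is at most $Cb$. Also $|\mathbb P_n[s\phi]|/\lambda\le Cb$ by (9), and $|\int e\operatorname{div}(p\nabla\phi)|\le Cb$. Therefore
$$cr\le r\int p|\nabla f_0|^2=\Big|\int f_0\operatorname{div}(p\nabla\phi)\Big|\le C\theta r,$$
which is false for small $\theta$.

Next suppose that $\lambda>\theta r$. Comparison with the zero function gives
$$\mathbb P_n|Y|\ge\mathbb P_n\Phi_\lambda(\cdot\,;f)\ge\mathbb P_n\Phi_{\theta r}(\cdot\,;f_0)-\|f-f_0\|_\infty.$$
By (5),
$$\mathbb P_n|Y|-\mathbb P_n|\varepsilon|\le\mathbb P_n[\sigma f_0]+2r\,\mathbb P_n1\{|\varepsilon|\le r\}=o(r).$$
We always have $\Phi_{\theta r}(Z_i;f_0)\ge|\varepsilon_i|$. When $|\sin(X_{i1}/r)|\ge1/2$, moving the first coordinate by $\theta r/4$ in the appropriate direction stays in $\mathcal X$ and improves this bound by $\theta r/16-\theta r/32$. This applies to a fixed positive fraction of the sample, which proves the claim.

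For (i), choose $r\asymp\sqrt\rho$ with $r^2$ below the lower bound $c\rho$ for $\widehat\lambda$ in Theorem 3.3. A large $C_0$ ensures $r\ge C_1\sqrt{\lambda_n}$.

For (ii), choose $r\asymp\sqrt{\lambda_n}$. The claim covers $\widehat\lambda\ge r^2$. For $\widehat\lambda<r^2$, Lemma A.6 gives an error of at least $cn^{-2/d}/\lambda_n-C\lambda_n$, which has the stated order. ∎

## Appendix D. Proof of auxiliary lemmas

### Proof of Lemma A.1

With $q_i=\Phi_\lambda(Z_i;f)$, (7) and (8) give
$$\begin{aligned}nV(\lambda)=\sum_iq_i\ge\sum_{i,j}\pi_{ij}(q_i+q_j)&\ge\sum_{i,j}\pi_{ij}\{Y_i-f^-(X_i)+f^+(X_j)-Y_j\}\\&\ge\sum_{i,j}\pi_{ij}\Big\{Y_i-Y_j-\frac{|X_i-X_j|^2}{4\lambda}\Big\}=nV(\lambda).\end{aligned}$$
Equality holds term by term, which proves (i) and (ii).

Let $u$ be the length of an edge, or the distance from $x$ to an optimizer in the definition of $f^\pm(x)$. In both cases $u^2/(4\lambda)\le2\|f-f_0\|_\infty+Lu$, so $u\le C(\lambda\bar b)^{1/2}$. Using the same optimizer at nearby points shows that the local Lipschitz constants of $f^\pm$ are at most $C(\lambda\bar b)^{1/2}/\lambda$. Finally, $L\le(\bar b/\lambda)^{1/2}$. ∎

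### Proof of Lemma A.2

Let $b=\|f-f_0\|_\infty$. Let $\omega$ be $\lambda$ plus the largest oscillation of $e$ or $w$ on a cell. Lemma A.1(iii) gives $\omega\le n^{-\kappa/3}(1+\sqrt b)$. On every edge,
$$0\le w(X_i)+w(X_j)=m(X_i)-m(X_j)-\frac{|X_i-X_j|^2}{4\lambda}\le e(X_i)-e(X_j)+\lambda.\tag{14}$$

Let $A(u)$ be the union of the cells on which $e>u$ throughout. Put $\theta=C_1\zeta$, and let $u\ge\theta+\omega$. Every $j$ with $X_j\in A(u)$ and $\varepsilon_j\le\theta$ has $a_j^-=1$. By (14) and Lemma A.1(i), each of its partners has $X_i\in A(u-\omega)$ and $\varepsilon_i>\theta$. Counting with (5) gives
$$\{F(\theta)-C\zeta\}\int_{A(u)}p\le\{1-F(\theta)+C\zeta\}\int_{A(u-\omega)}p.$$
For large $C_1$, raising the level by $\omega$ therefore multiplies the mass by at most $1-\zeta$. After $\lceil2\log n/\zeta\rceil$ steps, no cell remains. The same argument applies to $-e$, so $\|e\|_\infty\le C\zeta+C\omega\log^3n$.

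By (14) and Lemma A.1(ii), $w(X_i)\le2\|e\|_\infty+\lambda$ for all $i$. Every cell contains an observation, so
$$b\le\|e\|_\infty+\|w\|_\infty\le3\|e\|_\infty+\omega\le C\zeta+n^{-\kappa/4}(1+\sqrt b).$$
This implies $b\le C\zeta$. ∎

### Proof of Lemma A.3

Put $\psi=\operatorname{div}(p\nabla\phi)/p$, so that $|\psi|\le C$ and $|\nabla\psi|\le C/r$. Write $N=n|B|$, $\nu=\nu_B$ and $h=\sqrt{\lambda b}\le r$. By (6), $\ell\le C\zeta h$. We may thus assume $r\ge\ell$, which gives $\nu\le C\zeta$.

We have $\|e\|_\infty\le2b$ and $L\le h/\lambda$. Edges have length at most $Ch$, and $e$ is $Cb/h$-Lipschitz. Let $I=\{i:X_i\in B\}$. By (5), at most $CN$ design points lie within distance $Cr$ of $B$, and at most $CN(b+\nu)$ indices in $I$ have $|\varepsilon_i|\le2b$.

*Step 1: two samples with the same law.* Let $0<\tau\le1$ satisfy $\tau\|\psi\|_\infty\le1/2$. For $\sigma=\pm1$, let $T_\sigma$ be the time-one map of the Moser flow [17]
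$$\dot x=\frac{\sigma\tau\nabla\phi(x)}{1-\sigma t\tau\psi(x)},\qquad0\le t\le1.$$
The field is $C^1$, tangent to the faces of $\mathcal X$, and zero outside $B$. So $T_\sigma$ preserves $\mathcal X$ and $B$. The density $p(1-\sigma t\tau\psi)$ solves the continuity equation, so $T_\sigma$ carries $p$ to $p(1-\sigma\tau\psi)$. Moreover,
$$T_\sigma x-x=\sigma\tau\nabla\phi(x)+O(\tau^2r).\tag{15}$$

Define two samples of covariates and errors.

- The sample $\mathbf Z'$ consists of $(X_i',\varepsilon_i)$, where $X_i'=T_{\sigma_i}X_i$.
- The sample $\mathbf Z''$ keeps every $X_i$. Independently, with probability $\tau(\sigma_i\psi(X_i))_+$, it replaces $\varepsilon_i$ by a draw from $F$ conditioned to have the opposite sign.

In both samples, one observation has density $1-\tau\operatorname{sign}(\varepsilon)\psi(x)$ relative to the original law. The two samples also have the same law conditionally on $I$ and the observations outside $I$.

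For a sample $\mathbf z=(x_i,\epsilon_i)_{i\le n}$, set
$$U(\mathbf z)=\inf_{\|g-f_0\|_\infty\le b}\ \sum_i\big\{\Phi_\lambda\big((x_i,f_0(x_i)+\epsilon_i);g\big)-|\epsilon_i|\big\}.$$
Each summand is at most $2b$ in absolute value, by (7) and (8). Under the conditioning above, $U(\mathbf Z')-\mathbb E[U(\mathbf Z'')\mid\text{data}]$ is a mean-zero function of the independent observations in $I$, with bounded differences $Cb$. McDiarmid's inequality gives, with high probability,
$$U(\mathbf Z')\le\mathbb E[U(\mathbf Z'')\mid\text{data}]+CNb\nu.\tag{16}$$

We take a union bound over dyadic $b,\tau\in[n^{-2},1]$ and a grid of mesh $n^{-2}$ for $1/\lambda$. Rounding $1/\lambda$ changes $U$ by at most $d/n$, and rounding $b$ upward changes only constants. So $\lambda$, $b$ and the dyadic $\tau$ may now depend on the data. Let $S=nV(\lambda)-\sum_i|\varepsilon_i|$.

*Step 2: a lower bound from the old matching.* Put $u_i=X_i'-X_i$. Using $\pi$ in (3) for the moved sample gives
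$$U(\mathbf Z')-S\ge\sum_is_i\{f_0(X_i')-f_0(X_i)\}-\frac1{4\lambda}\sum_{i,j}\pi_{ij}\big\{2(X_i-X_j)\cdot(u_i-u_j)+|u_i-u_j|^2\big\}.$$
In the first sum, replace $s_i$ by $\sigma_i$ and apply (5) to $f_0\circ T_{\pm}-f_0$. That sum equals
$$-\tau n\int f_0\psi p+O\big(NL\tau r(b+\nu)\big).$$

Except where $|\varepsilon|\le2b$, upper ends have sign $+1$ and lower ends have sign $-1$. By (15), the second sum therefore equals
$$2\tau\sum_{i,j}\pi_{ij}(X_i-X_j)\cdot\{\nabla\phi(X_i)+\nabla\phi(X_j)\}+O\big(N\tau rh(b+\nu)+N\tau^2r^2\big).$$
The trapezoid rule gives
$$(X_i-X_j)\cdot\{\nabla\phi(X_i)+\nabla\phi(X_j)\}=2\{\phi(X_i)-\phi(X_j)\}+O(h^3/r).$$
The remainder vanishes unless the edge meets $B$, and such edges have total weight at most $CN$. Since $\sum\pi_{ij}\{\phi(X_i)-\phi(X_j)\}=n\mathbb P_n[s\phi]$, we obtain
$$\frac{U(\mathbf Z')-S}{\tau n}\ge-\int f_0\psi p-\frac{\mathbb P_n[s\phi]}\lambda-C|B|\Big\{\frac{rh}\lambda(b+\nu)+\frac{\tau r^2}\lambda+\frac{bh}r\Big\}.\tag{17}$$

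*Step 3: an upper bound from the old fit.* Use $g=f$ in $U(\mathbf Z'')$. The covariates are unchanged, so the terms $w(X_i)$ in (7) cancel. For real $a$ and $\epsilon\ne0$,
$$0\le|\epsilon-a|-|\epsilon|+a\operatorname{sign}\epsilon\le2|a|\,1\{|\epsilon|\le|a|\}.$$
As the error density is bounded, it follows that
$$\mathbb E[U(\mathbf Z'')\mid\text{data}]-S\le\tau\sum_i(\sigma_i\psi(X_i))_+\{2\sigma_ie(X_i)+Cb^2\}.$$
The functions $e\psi_+$ and $e\psi_-$ oscillate by at most $Cb\ell/h\le Cb\zeta$ on a cell. Each cell $Q$ contains $(1/2+O(\zeta))\,n\int_Qp$ observations of each sign. Hence
$$\frac{\mathbb E[U(\mathbf Z'')\mid\text{data}]-S}{\tau n}\le\int e\psi p+C|B|\,b(b+\zeta).\tag{18}$$

*Step 4: conclusion.* Choose a dyadic $\tau\asymp h\sqrt\nu/r$, which is at least $n^{-2}$ and tends to zero. Both $b\nu/\tau$ and $\tau r^2/\lambda$ are then of order $r\sqrt{b\nu/\lambda}$. Combining (16)–(18) gives the stated bound for $-\mathbb P_n[s\phi]/\lambda-\int m\psi p$. Replacing $\phi$ by $-\phi$ gives the other side. ∎

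### Proof of Lemma A.4

By Lemma A.2, $b\to0$. Put $h=\sqrt{\lambda b}$. Then $\ell/h\to0$ and $Lh/b\le\sqrt b\to0$. For arbitrary points $x_n\in\mathcal X$, define on $\mathbb R^d$
$$g_n^\pm(y)=\{f^\pm(x_n+hy)-f_0(x_n)\}/b.$$
These functions are uniformly Lipschitz and bounded by $2+o(1)|y|$. Along a subsequence they converge locally uniformly to bounded functions $g^\pm$. It suffices to show that any such limits equal the same constant. By (8) and folding,
$$g^-(y)-g^+(y')\le|y-y'|^2/4.\tag{19}$$

Reflect all edges by $\Gamma$ and rescale their ends in the same way. Give the edge $(i,j)$ and each of its images the mass $2\pi_{ij}/\{np(x_n)h^d\}$. The resulting measures are supported in $\{|y-y'|\le C\}$. By Lemma A.1 and (5), the total upper weight and the total lower weight in any cell $Q$ both equal $(1/2+o(1))\,n\int_Qp$. A further subsequence therefore converges vaguely to a measure $\Pi$ whose two marginals are Lebesgue measure. Equality holds in (19) on its support.

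Put $\Psi(y')=|y'|^2/2+2g^+(y')$. Inequality (19) reads
$$\Psi(y')\ge y\cdot y'+2g^-(y)-|y|^2/2.$$
So $y\in\partial\Psi(y')$ on the support of $\Pi$. The second projection of this support is closed and dense. Thus $\Psi$ has a supporting hyperplane at every point and is convex.

Almost every $y$ belongs to $\partial\Psi(y')$ for at most one $y'$. Hence, for Borel $A$,
$$|\partial\Psi(A)|=\Pi\big(\partial\Psi(A)\times\mathbb R^d\big)=\Pi(\mathbb R^d\times A)=|A|.$$
By the Jörgens–Calabi–Pogorelov theorem, $\Psi$ is quadratic. Since $g^+$ is bounded, it is constant. Then $y=y'$ on the support of $\Pi$, and equality in (19) gives $g^-=g^+$. ∎

### Proof of Lemma A.5

It suffices to prove, for every small $\kappa$, that with probability tending to one
$$\big|V(\lambda)-\mathbb P_n|\varepsilon|+\delta_*^2/(2\lambda)\big|\le C\chi_n(\lambda)/\lambda,\qquad\lambda\in\Lambda_n.\tag{20}$$
Indeed, $-\mathcal C(\pi)$ is a subgradient of $V$ in $\gamma=1/(2\lambda)$, so it lies between the difference quotients over $[\gamma/2,\gamma]$ and $[\gamma,2\gamma]$.

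Because $d\ge3$, $\lambda v_n(\lambda)^2$ decreases geometrically under doubling of $\lambda$. In particular, $\chi_n(\lambda)\ge c\lambda_n^2$ for all $\lambda$.

*Step 1: pure noise.* Let $V_0(\lambda)$ and $\pi^\lambda$ be the value and an optimal matching for the responses $\varepsilon_i$. Theorem 3.1 with $L=0$, Lemma A.1 and (5) give
$$V_0(\lambda)=\mathbb P_n|\varepsilon|-G_\lambda-\mathcal C(\pi^\lambda)/(2\lambda),\qquad0\le G_\lambda\le Cv_n(\lambda)^2,\tag{21}$$
since $s_i\ne\sigma_i$ only if $|\varepsilon_i|\le Cv_n(\lambda)$. For $\lambda<\lambda'\le2\lambda$, optimality at $\lambda'$ gives
$$0\le\mathcal C(\pi^{\lambda'})-\mathcal C(\pi^\lambda)\le4\lambda G_\lambda.$$
Summing up to $\bar\lambda=n^{-\kappa}$, we obtain
$$|\mathcal C(\pi^{\bar\lambda})-\mathcal C(\pi^\lambda)|\le C\lambda v_n(\lambda)^2.\tag{22}$$

*Step 2: comparison with a perfect matching.* Let $H^+$ and $H^-$ index the $k$ largest and $k$ smallest errors. Let $\pi^\circ$ be a cheapest perfect matching from $H^+$ to $H^-$. Then $\mathcal C(\pi^\circ)$ has the same law as $\delta_*^2$. Since $\pi^\circ$ maximizes $\mathbb P_n[s\varepsilon]$ among all matchings, $\mathcal C(\pi^{\bar\lambda})\le\mathcal C(\pi^\circ)$.

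For the reverse bound, choose Kantorovich potentials $g^\pm$ for $\pi^\circ$ as functions of the design and $H^\pm$. They can be taken $2\sqrt d$-Lipschitz on $\mathcal X$, with $g^-(x)-g^+(x')\le|x-x'|^2$ and equality on the edges of $\pi^\circ$.

Let $b=Cv_n(\bar\lambda)$. Every index with $\varepsilon_i>b$ has upper weight one in $\pi^{\bar\lambda}$. There are thus at most $k$ such indices, and they belong to $H^+$. The analogous statement holds for $\varepsilon_i<-b$. Consequently,
$$2n\{\mathcal C(\pi^\circ)-\mathcal C(\pi^{\bar\lambda})\}\le\sum_{i:\,|\varepsilon_i|\le b}\big(|g^-|+|g^+|\big)(X_i).\tag{23}$$

Each cell $Q$ contains at least $cn\ell^d$ points of $H^+$. Let $x_Q$ be the one with the shortest edge in $\pi^\circ$, and let $D_Q$ be that length. The average of $D_Q$ over cells is at most $C\mathcal C(\pi^\circ)^{1/2}$. By the matching bound and Markov's inequality, this is at most $C\ell$ with probability tending to one.

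For adjacent cells, the potential inequality gives
$$|g^-(x_Q)-g^-(x_{Q'})|\le C\ell(D_Q+D_{Q'}+\ell).$$
Add a common constant to $g^\pm$ so that $g^-(x_Q)$ has average zero. The $L^1$ Poincaré inequality on the grid of cells has constant $C/\ell$, so $|g^-(x_Q)|$ has average at most $C\ell$. On $Q$, both $|g^\pm|$ are at most $|g^-(x_Q)|+C(D_Q+\ell)$. Hence $\mathbb P_n(|g^-|+|g^+|)\le C\ell$.

By (5), the indices in (23) have error ranks within $Cnb$ of $n/2$. Given the design and $H^\pm$, each index in $H^+\cup H^-$ has such a rank with probability at most $Cb$. The remaining index, when $n$ is odd, contributes $O(1)$. By the conditional Markov inequality, with probability tending to one,
$$0\le\mathcal C(\pi^\circ)-\mathcal C(\pi^{\bar\lambda})\le(b\ell+1/n)\log n\le\lambda_n^2.\tag{24}$$
The last inequality holds for small $\kappa$, because $b\ell$ is $n^{-5/6+O(\kappa)}$ for $d=3$ and $n^{-3/d+O(\kappa)}$ for $d\ge4$.

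*Step 3: concentration.* With probability tending to one, the minimum defining $V_0(\lambda_n)-\mathbb P_n|\varepsilon|$ can be restricted to $\|f\|_\infty\le C\sqrt{\lambda_n}$. By McDiarmid's inequality, the restricted minimum is within $C\sqrt{\lambda_n}\,\nu_{\mathcal X}\le C\lambda_n$ of its mean.

By (21), (22) and (24), $\mathcal C(\pi^\circ)$ therefore lies in a deterministic interval of length $C\lambda_n^2$ with probability tending to one. So does $\delta_*^2$, which has the same law. This proves (20) with $V_0$ in place of $V$.

*Step 4: adding the signal.* By (3), $V(\lambda)-V_0(\lambda)$ lies between the values of $\mathbb P_n[sf_0]$ at the optimal matchings of the two problems. We bound both in the same way.

Let $b=C\{\sqrt\lambda+v_n(\lambda)\}$ be the bound from Theorem 3.1, and take a dyadic $r\in[\sqrt\lambda,2\sqrt\lambda)$. Then $\phi=r(f_0*\eta_r)$ is an $(r,\mathcal X)$-test function. In either problem, $m$ is within $2b$ of a 1-Lipschitz function, so integration by parts gives $|\int m\operatorname{div}(p\nabla\phi)|\le Cb$. Lemma A.3 now yields
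$$|\mathbb P_n[s(f_0*\eta_r)]|\le C\lambda b/r.$$
Since $\|f_0-f_0*\eta_r\|_\infty\le r$, (9) bounds the remaining part by $Crb$. Thus $|V(\lambda)-V_0(\lambda)|\le C\sqrt\lambda\,b\le C\chi_n(\lambda)/\lambda$, which proves (20). ∎

### Proof of Lemma A.6

The number of pairs of design points within distance $c_1n^{-1/d}$ has mean at most $Cc_1^dn$ and variance $O(n)$. For small $c_1$, with probability tending to one, at least $3n/4$ points therefore have no neighbor that close. This gives $\delta_*\ge cn^{-1/d}$.

For small $c_1$, at least $n/2$ observations also have $|\varepsilon_i|\ge c_1$. Take an index with both properties. If $\bar b<c_1$, it lies on an edge by Lemma A.1(ii), and Lemma A.1(iii) gives $c_1n^{-1/d}\le C(\lambda\bar b)^{1/2}$. In either case, $\bar b\ge c\min\{1,n^{-2/d}/\lambda\}$. ∎
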